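\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{empheq}
\usepackage{mathpazo}
\usepackage[margin=3cm]{geometry}
\usepackage{xcolor}
\usepackage{hyperref}

\definecolor{myblue}{rgb}{.9,.9,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\lspan}{\operatorname{span}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
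\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On the convergence of Fej\'er monotone sequences\\
in co-dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Dao and Moursi proved that an asymptotically regular sequence in a
Euclidean space converges if it is Fej\'er monotone with respect to a closed
convex set of co-dimension one. Their proof rests on Ostrowski's theorem about
the connectedness of the set of cluster points. We give a proof of a few lines
that needs neither connectedness nor cluster points. The method also yields
strong convergence in Hilbert space, provided that the affine hull of the set
is closed.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{empheq}[box=\mybluebox]{equation}
X\text{ denotes a real Hilbert space,}
\end{empheq}
whose inner product and norm are written $\scal{\cdot}{\cdot}$ and
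$\|\cdot\|$. Given a nonempty subset $C$ of $X$, one says that a sequence
$(x_n)_\nnn$ is \emph{Fej\'er monotone} with respect to $C$ when
\begin{equation}
(\forall c\in C)(\forall\nnn)\quad \|x_{n+1}-c\|\leq\|x_n-c\|,
\end{equation}
and \emph{asymptotically regular} when $x_{n+1}-x_n\to0$. The key result of
Bauschke, Dao and Moursi \cite[Theorem~2.8]{BDM} is that these two properties
force convergence if $X$ is finite-dimensional, $C$ is closed and convex, and
the \emph{co-dimension}
\begin{equation}
\codim C:=\codim(\aff C-\aff C)
\end{equation}
is equal to $1$.

\emph{Our aim is to prove this theorem directly from the definitions.} In a
suitable orthonormal basis, all coordinates but one converge by polarization.
The remaining coordinate converges in absolute value by Pythagoras, and small
steps cannot change its sign unless it is small itself.

Section~\ref{s:fejer} contains the proof, followed by an extension to infinite
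dimensions. In Section~\ref{s:maps}, we recover the application to averaged
mappings given in \cite{BDM}. Two questions are recorded in
Section~\ref{s:open}.

For notation not explained here, see \cite{BC}.

\section{Fej\'er monotonicity in co-dimension one}
\label{s:fejer}

The only preparation we need is an elementary observation on real sequences.

\begin{lemma}
\label{l:sign}
Let $(t_n)_\nnn$ be a sequence in $\RR$ such that $(t_n^2)_\nnn$ converges and
$t_{n+1}-t_n\to0$. Then $(t_n)_\nnn$ converges.
\end{lemma}
\begin{proof}
Set $r:=\lim|t_n|$. If $r=0$, then $t_n\to0$. If $r>0$, then for all large $n$
we have $|t_{n+1}-t_n|<|t_n|$, so that $t_{n+1}$ has the same sign as $t_n$.
Hence $t_n\to r$ or $t_n\to-r$.
\end{proof}

Here is \cite[Theorem~2.8]{BDM}. We drop closedness and convexity of $C$, which
play no role, and we admit co-dimension $0$ at no extra cost.

\begin{theorem}[Bauschke--Dao--Moursi]
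\label{t:main}
Let $X$ be finite-dimensional, and let $C$ be a nonempty subset of $X$ with
$\codim C\leq1$. Then every asymptotically regular sequence $(x_n)_\nnn$ that
is Fej\'er monotone with respect to $C$ converges.
\end{theorem}
\begin{proof}
We may assume that $d:=\dim X\geq1$ and, after a translation, that $0\in C$.
For every $c\in C$, the sequence $(\|x_n-c\|)_\nnn$ is decreasing and therefore
converges. Thus $\|x_n\|$ converges, and so does
\begin{equation}
\label{e:polar}
2\scal{x_n}{c}=\|x_n\|^2+\|c\|^2-\|x_n-c\|^2.
\end{equation}
Since $\dim\lspan C\geq d-1$, there is an orthonormal basis $(e_1,\ldots,e_d)$
of $X$ whose first $d-1$ vectors lie in $\lspan C$. By linearity,
$\scal{x_n}{e_i}$ converges for every $i<d$. The last coordinate
$t_n:=\scal{x_n}{e_d}$ satisfies
\begin{equation}
\label{e:pyth}
t_n^2=\|x_n\|^2-\sum_{i<d}\scal{x_n}{e_i}^2
\quad\text{and}\quad
|t_{n+1}-t_n|\leq\|x_{n+1}-x_n\|\to0,
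\end{equation}
so it converges as well, by Lemma~\ref{l:sign}.
\end{proof}

\begin{remark}[relation to earlier work]
\leavevmode
\begin{enumerate}
\item
The only earlier proof known to us is the one in \cite{BDM}. It shows that the
cluster points lie on a sphere and on a line, and that they form a connected
set. The last step is Ostrowski's theorem \cite[Theorem~26.1]{Ost}, proved in
\cite[Lemma~2.6]{BDM} by separating two compact sets and constructing a
subsequence that stays between them. Above, \eqref{e:pyth} reduces the problem
to the sign of one scalar, and the inequality $|t_{n+1}-t_n|<|t_n|$ replaces
that whole argument. No subsequence is extracted, and the Bolzano--Weierstrass
theorem is not used.
\item
The ingredients have precedents. The underlying picture, a sphere of cluster
points with axis $\aff C$, goes back to Motzkin and Schoenberg \cite{MS}.
Identity \eqref{e:polar} is the usual computation behind Opial's lemma (see
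\cite[Lemma~2.2]{BDM} and \cite[Theorem~2.2]{AB1}, both of which follow
\cite[Theorem~6.2.2(ii)]{Bau}), and the passage to $\lspan C$ appears in
\cite[Proposition~5.4]{BM26}. In finite dimensions, the convergence of the
projections onto $\aff C$ and of the distances to $\aff C$ also follows from
work of Arakcheev and Bauschke based on asymptotic centres
\cite[Proposition~2.8, Corollary~3.9 and Proposition~3.10]{AB1}. A sign
argument related to Lemma~\ref{l:sign} is used for averaged mappings on $\RR$
in \cite[Theorem~3.10]{BDM}.
\item
Our proof uses Fej\'er monotonicity only through the existence of
$\lim\|x_n-c\|$ for every $c\in C$. It therefore applies unchanged to the Opial
sequences of \cite{AB1}. On the other hand, one can neither omit asymptotic
regularity nor allow co-dimension $2$; see \cite[Examples~2.9 and~2.10]{BDM}.
\end{enumerate}
\end{remark}

The rest of this section is a supplement, on which Theorem~\ref{t:main} does
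not depend. Finite dimensionality served only to make the component of $x_n$ in
$\lspan C$ converge in norm. In general, this can be obtained from the
following classical result.

\begin{fact}[Orlicz--Pettis, Hilbert space case]
\label{f:OP}
{\rm (See, e.g., \cite[Chapters~IV and~V]{Die}.)}
Let $(z_n)_\nnn$ be a sequence in $X$ such that
$\sum_n|\scal{z_n}{x}|<+\infty$ for every $x\in X$. Then the series
$\sum_nz_n$ converges strongly.
\end{fact}

\begin{theorem}[extension to Hilbert space]
\label{t:hilbert}
Let $C$ be a nonempty subset of $X$ such that $\aff C$ is closed and
$\codim C\leq1$. Then every asymptotically regular sequence $(x_n)_\nnn$ that
is Fej\'er monotone with respect to $C$ converges strongly.
\end{theorem}
\begin{proof}
Again assume that $0\in C$, so that $Y:=\lspan C=\aff C$ is closed. For
$c\in C$, the numbers $\Delta_n(c):=\|x_n-c\|^2-\|x_{n+1}-c\|^2$ are
nonnegative and, by telescoping, summable. Because
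\begin{equation}
2\scal{x_{n+1}-x_n}{c}=\Delta_n(c)-\Delta_n(0),
\end{equation}
we have $\sum_n|\scal{x_{n+1}-x_n}{y}|<+\infty$ for every $y\in C$, hence for
every $y\in Y$. Taking $y=P_Yx$ with $x\in X$, we see that Fact~\ref{f:OP}
applies to $z_n:=P_Yx_{n+1}-P_Yx_n$. Thus $(P_Yx_n)_\nnn$ converges strongly,
which settles the case $Y=X$. Otherwise, write $x_n=P_Yx_n+t_nu$, where $u$ is
a unit vector spanning $Y^\perp$. Then $t_n^2=\|x_n\|^2-\|P_Yx_n\|^2$ converges
and $t_{n+1}-t_n\to0$. Now apply Lemma~\ref{l:sign}.
\end{proof}

\begin{remark}
If $C$ is convex with nonempty relative interior, then the strong convergence
of $(P_Yx_n)_\nnn$ is contained in \cite[Corollary~4.7]{AB2}.
Theorem~\ref{t:hilbert} also covers sets with empty relative interior, such as
$\{0\}\times\ell^2_+$ in $\RR\times\ell^2$.
\end{remark}

The final example of this section shows that it is not enough for the
\emph{closure} of $\aff C$ to be a hyperplane.

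\begin{example}
\label{ex:cube}
Let $X=\ell^2(\NN)$, with standard basis $(e_k)_{k\geq0}$, and set
\begin{equation}
C:=\menge{c\in X}{c_0=0\text{ and }(\forall k\geq1)\ 0\leq c_k\leq2^{-k}}.
\end{equation}
This set is closed and convex, and the closure of $\aff C$ is $\{e_0\}^\perp$.
Let $(y_n)_\nnn$ list, for $k=2,3,\ldots$ in turn, the blocks of unit vectors
\begin{equation}
\cos(j\pi/k)\,e_0+\sin(j\pi/k)\,e_k,\qquad j=0,1,\ldots,2k-1.
\end{equation}
The value $j=2k$ would give $e_0$, which starts the next block. So if the index
$n$ belongs to block $k$, then $\|y_{n+1}-y_n\|\leq\pi/k$ and
$\varepsilon_n:=\sup_{c\in C}|\scal{y_{n+1}-y_n}{c}|\leq2^{-k}\pi/k$.
Block $k$ has $2k$ terms; hence $\sum_n\varepsilon_n<+\infty$. Set
$\sigma_n:=(2\sum_{m\geq n}\varepsilon_m)^{1/2}$ and $x_n:=y_n-\sigma_ne_1$.
For every $c\in C$,
\begin{equation}
\|x_n-c\|^2=1+\|c\|^2+\big(\sigma_n^2-2\scal{y_n}{c}\big)+2\sigma_nc_1.
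\end{equation}
The last two summands are decreasing in $n$, because
$\sigma_n^2-\sigma_{n+1}^2=2\varepsilon_n$ and $c_1\geq0$. Thus $(x_n)_\nnn$ is
Fej\'er monotone with respect to $C$. Since $\sigma_n\to0$, it is
asymptotically regular and has both $e_0$ and $-e_0$ as strong cluster points.
It therefore does not converge, even weakly.
\end{example}

\section{Asymptotic behaviour of averaged mappings}
\label{s:maps}

In this section,
\begin{empheq}[box=\mybluebox]{equation}
T\colon X\to X\text{ is averaged,}
\end{empheq}
which means (see \cite[Proposition~4.25]{BC}) that, for some $\kappa>0$,
\begin{equation}
\label{e:av}
(\forall x\in X)(\forall y\in X)\quad
\|Tx-Ty\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2\leq\|x-y\|^2.
\end{equation}
In particular, $T$ is nonexpansive. The closure of $\ran(\Id-T)$ is therefore
convex (see \cite{Pazy}), and so it has a unique element $v$ of least norm.

For finite-dimensional $X$, where every affine hull is closed, the next result
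is \cite[Theorem~3.11]{BDM}. The reduction to Fej\'er monotone sequences is
that of \cite[Proposition~2.4]{BM15} and \cite[Lemma~3.9]{BDM}; we write it out
so that the argument can be checked in full.

\begin{theorem}
\label{t:maps}
Suppose that $C:=\Fix(v+T)=\menge{c\in X}{c-Tc=v}$ is nonempty, that $\aff C$
is closed, and that $\codim C\leq1$. Then, for all $x$ and $y$ in $X$, the
sequences $(T^nx+nv)_\nnn$ and $(T^nx-T^ny)_\nnn$ converge strongly.
\end{theorem}
\begin{proof}
Let $c\in C$. The vector $T^nc-T^{n+1}c$ lies in $\ran(\Id-T)$ and has norm at
most $\|c-Tc\|=\|v\|$, so it equals $v$. Hence $T^nc=c-nv$. Set
$x_n:=T^nx+nv$. Applied to $T^nx$ and $T^nc$, inequality \eqref{e:av} reads
\begin{equation}
\|x_{n+1}-c\|^2+\kappa\|x_n-x_{n+1}\|^2\leq\|x_n-c\|^2.
\end{equation}
Thus $(x_n)_\nnn$ is Fej\'er monotone with respect to $C$, and
$\sum_n\|x_n-x_{n+1}\|^2<+\infty$. It converges strongly by
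Theorem~\ref{t:main} if $X$ is finite-dimensional, and by
Theorem~\ref{t:hilbert} in general. The same holds with $y$ in place of $x$,
and $T^nx-T^ny=(T^nx+nv)-(T^ny+nv)$.
\end{proof}

\section{Open problems}
\label{s:open}

Two questions about Theorem~\ref{t:maps} are not settled here.
\begin{itemize}
\item[\textbf{P1:}]
If only the closure of $\aff C$ is assumed to be a hyperplane, must
$(T^nx+nv)_\nnn$ converge weakly? By Example~\ref{ex:cube}, a proof would have
to use more than Fej\'er monotonicity and asymptotic regularity.
\item[\textbf{P2:}]
If $X$ is finite-dimensional and $\codim C\geq2$, then the proof of
Theorem~\ref{t:main} still shows that the projection of $T^nx+nv$ onto $\aff C$
and its distance to $\aff C$ converge. Which conditions on $T$ make the normal
component converge too? (Compare \cite[Problem~P3]{BDM}.)
\end{itemize}

\end{document}
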